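# Margin and Spacing Determine the Cost of Exact Segmentation of Compositional and Categorical Time Series, Under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Keywords:** change-point detection | categorical time series | dynamic programming | fine-grained complexity

## ABSTRACT

Penalized entropy segmentation of a signal with $n$ samples and $D$ components can be solved exactly in $O(Dn^2)$ time. We ask how much of this cost can be removed when the solution is well determined. Suppose that the optimal segmentation stays the unique optimum whenever each segment cost is perturbed by at most $n^{-\alpha}$, and that its segments have length at least $n^{1-\kappa}/4$, where $\alpha,\kappa\in[0,1]$. For any penalty $\beta\ge1$, we compute it in time $n^{e}\,\mathrm{poly}(D,\beta,\log n)$, where
$$e=\max\{1,\min\{1+\alpha,\ \kappa+2\alpha\}\}.$$
Under the Orthogonal Vectors hypothesis, whenever $e>1$, no algorithm with polynomial dependence on $D$ has a smaller exponent. This holds even for categorical signals with the BIC penalty. In particular, when all segments have length proportional to $n$, quasi-linear time is possible up to $\alpha=1/2$ and, under the hypothesis, no further. The algorithms replace the matrix of segment costs by a short sum of rectangles. The hard signals are built from lattice paths whose squared displacement equals the elapsed time.

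## 1 | Introduction

Change-point detection splits a time series into homogeneous pieces. When the observations are proportions or symbols, a natural measure of homogeneity is the entropy of the average observation. Truong and Runge (2024) study the corresponding penalized estimator. They prove its consistency and compute it exactly with a pruned dynamic program, DuST. Its worst-case bound is quadratic, and they leave a finer analysis open.

Here we study the limits of all algorithms for their estimator. A worst-case bound alone is not very informative, because it may come from near ties that have no statistical meaning. We therefore measure an instance by two quantities. The *margin* is the size of the errors in the segment costs that the optimum can withstand. The *spacing* is the length of the shortest optimal segment. Large spacing is the regime that motivated DuST.

We make three contributions.

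- For every signal and every $\eta\in(0,1]$, we solve the problem up to an error $\eta$ in each segment cost in $\tilde O(Dn/\eta)$ time. This yields an exact algorithm whose running time adapts to the unknown margin.
- When all solutions at that precision have spacing at least $L$, the time falls to $n+(n/L)\eta^{-2}$, up to logarithms and a polynomial in $D$ and the penalty $\beta\ge1$.
- Under the Orthogonal Vectors hypothesis, and for $\eta\ge1/n$, the smaller of the two bounds has the optimal exponent wherever it is superlinear, among algorithms that are polynomial in $D$. The hard signals are categorical and use the BIC penalty.

Section 2 states the main theorem. Section 3 reviews earlier work and presents the algorithms. Section 4 gives the lower bound. The longer proofs are in the appendices.

## 2 | A Model for Well-Determined Segmentations

### 2.1 | Model

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ belong to the probability simplex of $\mathbb R^D$. The signal is *categorical* if every $\boldsymbol y_t$ is a vertex of the simplex. Write $f(x)=x\log x$, with $f(0)=0$. For a vector $Z$, let $|Z|$ be the sum of its coordinates. For $Z\ge0$, put $h(Z)=f(|Z|)-\sum_xf(Z_x)$. The function $h$ is concave and homogeneous of degree one, hence superadditive.

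A segmentation $\mathcal T$ is a set of segments $(a,b]$ that partition $(0,n]$. The estimator of Truong and Runge (2024) is a minimizer $\mathcal T^\star$ of
$$F(\mathcal T)=\sum_{(a,b]\in\mathcal T}\big[c(a,b)+\beta\big],\qquad c(a,b)=h(\boldsymbol y_{a+1}+\dots+\boldsymbol y_b).\tag{1}$$
For categorical data they suggest $\beta_{\rm BIC}=\frac{D-1}{2}\log n$.

### 2.2 | Precision and Margin

**Definition 1.** A segmentation is *$\eta$-exact* if it minimizes (1) after $c$ is replaced by some $\tilde c$ with $|\tilde c(a,b)-c(a,b)|\le\eta$ for all $a<b$. The *margin* of the signal is
$$\gamma=\min_{\mathcal T\ne\mathcal T^\star}\frac{F(\mathcal T)-F(\mathcal T^\star)}{|\mathcal T\,\triangle\,\mathcal T^\star|},$$
where the denominator counts the segments that belong to only one of the two segmentations.

The first notion is the usual backward error of numerical analysis. The second is an additive version of the stability of Bilu and Linial (2012).

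**Lemma 1.** An $\eta$-exact segmentation $\mathcal T$ satisfies
$$F(\mathcal T)\le F(\mathcal T')+\eta\,|\mathcal T\triangle\mathcal T'|\quad\text{for all }\mathcal T'.\tag{2}$$
Moreover, $\gamma>\eta$ if and only if $\mathcal T^\star$ is the only $\eta$-exact segmentation.

*Proof.* Common segments cancel, which gives (2). Taking $\mathcal T'=\mathcal T^\star$ gives uniqueness when $\gamma>\eta$. Conversely, let $\tilde c=c+\eta$ on the segments of $\mathcal T^\star$ and $\tilde c=c-\eta$ elsewhere. If $\mathcal T^\star$ is the only minimizer for $\tilde c$, then $\gamma>\eta$. □

**Definition 2.** For $\alpha,\kappa\in[0,1]$ and a given penalty, $\mathcal C(\alpha,\kappa)$ is the class of signals with margin $\gamma>n^{-\alpha}$ whose optimal segments all have length at least $n^{1-\kappa}/4$.

### 2.3 | Main Result

The Orthogonal Vectors problem (OV) asks whether two lists of $N$ vectors in $\{0,1\}^q$ contain an orthogonal pair, with one vector from each list.

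**Assumption 1 (OV hypothesis).** For no $\delta>0$ does a bounded-error randomized algorithm solve OV in time $N^{2-\delta}\mathrm{poly}(q)$.

This is the moderate-dimension form of the hypothesis (Williams 2005; Gao et al. 2017). It follows from the more common form in logarithmic dimension.

**Theorem 1.** Fix $\alpha,\kappa\in[0,1]$ and let $e=\max\{1,\min\{1+\alpha,\kappa+2\alpha\}\}$.

(i) For every $\beta\ge1$, a deterministic algorithm computes $\mathcal T^\star$ for all compositional signals in $\mathcal C(\alpha,\kappa)$ in time $n^e\,\mathrm{poly}(D,\beta,\log n)$.

(ii) Suppose that $e>1$ and that Assumption 1 holds. For no $\delta>0$ does a bounded-error randomized algorithm compute $\mathcal T^\star$ for all categorical signals in $\mathcal C(\alpha,\kappa)$, with $\beta=\beta_{\rm BIC}$, in time $n^{e-\delta}\mathrm{poly}(D)$.

With $\eta=n^{-\alpha}$ and $L=n^{1-\kappa}$, there are three regimes.

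| Precision required | $n^e$ |
|---|---|
| $L^{-1/2}\le\eta\le1$ | $n$ |
| $L^{-1}\le\eta\le L^{-1/2}$ | $(n/L)\,\eta^{-2}$ |
| $n^{-1}\le\eta\le L^{-1}$ | $n/\eta$ |

In the first regime, $n^e$ is the length of the input. For $\kappa=0$, the hard signals of part (ii) have exactly two change-points.

## 3 | Optimization at a Prescribed Precision

### 3.1 | Related Work on Dynamic Programming Approaches

Optimal partitioning (Jackson et al. 2005) minimizes (1) through the recursion
$$V_0=0,\qquad V_b=\min_{a<b}\,[V_a+c(a,b)+\beta].\tag{3}$$
PELT (Killick, Fearnhead, and Eckley 2012), functional pruning (Maidstone et al. 2017) and the duality tests (Truong and Runge 2024; Runge, Truong, and Querné 2025) discard indices $a$ from this minimum. The speed guarantees for pruning rest on probabilistic models, as in the analysis of PELT or the single-change bounds of Pishchagina et al. (2023).

Ferragina, Nitto, and Venturini (2011) approximate entropy partitioning within a factor $1+\varepsilon$ in $O(n\log_{1+\varepsilon}n)$ time. Guha, Koudas, and Shim (2006) and Tatti (2019) give related schemes. The objective is typically of order $n$, so such a guarantee identifies $\mathcal T^\star$ from its margin only when $\varepsilon$ is of order $\gamma/n$. For $\gamma\le1$, the bound of Ferragina et al. is then at least quadratic.

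On the negative side, Runge, Truong, and Querné (2025, Proposition 2) construct real-valued data on which all candidates tie, so that none can be pruned. This is the closest precursor of our construction, but it constrains only pruning methods. Künnemann, Paturi, and Schneider (2017) relate recursions of the form (3) with low-rank weights to inner product search. Their weights can be prescribed directly, whereas ours must come from symbol counts in a single word.

### 3.2 | Rectangles in Place of Pruning

We compress the matrix $c(a,b)$. A *table* consists of two index intervals $I,J$ and a function on $\{(a,b)\in I\times J:a<b\}$ of the form
$$r(a)+s(b)+\sum_k w_k\,\mathbf 1\{a\in I_k,\ b\in J_k\},$$
where the $I_k$ and $J_k$ are intervals. Its *size* is $|I|+|J|$ plus the number of rectangles $I_k\times J_k$.

**Lemma 2.** Given tables of total size $\Sigma$, let $\tilde c(a,b)$ be the least value that they assign to $(a,b)$, or $+\infty$ if there is none. A minimizer of (1) for $\tilde c$ can be found in $O((n+\Sigma)\log n)$ time.

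*Proof.* Run (3) for increasing $b$. Each table with $b\in J$ keeps an array on $I$ in a segment tree that supports range addition and range minimum. For $a<b$, entry $a$ holds $V_a+r(a)$ plus the weights of the rectangles containing $(a,b)$. Each $V_a$ is added once it is known. Each rectangle causes two range additions, when $b$ enters and leaves $J_k$. One minimum query on $I\cap[0,b-1]$ gives the contribution of the table to $V_b$. Backtracking gives the segmentation. □

Our tables come from the telescoping identity behind sparse grids (Smolyak 1963; Bungartz and Griebel 2004). For any function $G$ and any sequences $u_0,\dots,u_P$ and $v_0,\dots,v_P$,
$$G(u_0,v_0)=G(u_0,v_P)+G(u_P,v_0)-G(u_P,v_P)+\sum_{p,p'<P}\Delta_{pp'},\tag{4}$$
where
$$\Delta_{pp'}=G(u_p,v_{p'})-G(u_{p+1},v_{p'})-G(u_p,v_{p'+1})+G(u_{p+1},v_{p'+1}).$$
When $u_p$ and $v_p$ are successive dyadic roundings, each $\Delta_{pp'}$ is constant on rectangles. For the entropy cost, few of these rectangles carry a significant weight.

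Below, $\tilde O$ hides a fixed power of $\log(2nD+1/\eta)$, and $\|\boldsymbol y\|_0$ is the number of non-zero entries of the signal.

**Proposition 1 (Any signal).** For $\beta>0$ and $0<\eta\le D$, a single table that approximates every $c(a,b)$ within $\eta$ can be built in $\tilde O(\|\boldsymbol y\|_0+Dn/\eta)$ time. An $\eta$-exact segmentation is found within the same bound.

For instance, on categorical data a precision $\varepsilon\beta_{\rm BIC}$, with $\varepsilon\le1$, costs $\tilde O(n/\varepsilon)$ whatever the alphabet.

**Proposition 2 (Long segments).** Let $\beta\ge1$, $0<\eta\le1$ and $L\ge4$ be given. Suppose that all segments of all $\eta$-exact segmentations have length at least $L$. Then an $\eta$-exact segmentation can be found in time
$$\tilde O\big(Dn+D^3\beta^4(n/L)\,\eta^{-2}\big).$$

Both proofs are in Appendix A. The second uses the fact that an optimal segment cannot be split profitably, which bounds the quadratic variation of the partial sums inside it.

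*Proof of Theorem 1(i).* Take $\eta=n^{-\alpha}$ and $L=n^{1-\kappa}/4$. By Lemma 1, the only $\eta$-exact segmentation is $\mathcal T^\star$. If $L\ge4$, use the proposition with the smaller exponent. If $L<4$, then $n^{1+\alpha}\le16\,n^{\kappa+2\alpha}$, and Proposition 1 suffices. □

The first algorithm does not need to know the margin.

**Corollary 1.** For every signal and every $\beta>0$, an exact minimizer of (1) can be computed in $\tilde O(Dn\min\{n,1+1/\gamma\})$ time, where the hidden factor is a power of $\log(2nD)$.

*Proof.* For $\eta=1,\frac12,\frac14,\dots$, compute $\tilde c$ and its minimizer $\mathcal T$ by Proposition 1. Let $c'=\tilde c+\eta$ on the segments of $\mathcal T$ and $c'=\tilde c-\eta$ elsewhere. This adds at most $n$ rectangles. If $\mathcal T$ is also optimal for $c'$, return it. It is then optimal for $c$, because $c\le c'$ on its segments and $c\ge c'$ elsewhere. By Lemma 1, the test succeeds once $2\eta<\gamma$. If $\eta$ falls below $1/n$, run (3) directly. □

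**Remark 1.** We count arithmetic operations, floors and logarithms at unit cost. On categorical data, words of logarithmic length suffice: one spends $\eta/2$ on the truncation of (4) and $\eta/2$ on rounding. The threshold tests in Appendix A tolerate small relative errors.

## 4 | Hard Categorical Signals

### 4.1 | Construction

**Proposition 3.** There is an absolute constant $C_0$ with the following property. Let $Q=2^k\ge2$ and $m=Q^2$. Consider $J$ instances of OV, each with two lists of $m-1$ vectors in $\{0,1\}^q$. Put $d=4k+9q+19$. Let $\beta\ge C_0d$, let $H\ge C_0d\beta$ be an integer, and let $M$ be an even integer with $2\le M\le2Q$.

One can build in $O(n)$ time a categorical signal on $D=2d$ symbols whose length $n$ does not depend on $\beta$ and satisfies
$$12\le\frac{n}{dJM^2H^8m}\le16.$$
If each instance has at most one orthogonal pair, then:

1. the margin exceeds $1/(H^8m)$;
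2. $\mathcal T^\star$ has $3J$ segments, each of length at least $n/(4J)$;
3. the change-points specify one pair of indices per instance, which is the orthogonal pair whenever there is one.

The proof is in Appendix B. Its idea is as follows. On a nearly balanced word, the likelihood gain of a segment is close to the squared displacement of a lattice path divided by twice the duration. We need about $m$ candidates for each of two change-points, such that all $m^2$ choices tie except for an inner product term of order about $1/m$. Moving a change-point normally alters the gain by far more than this.

We therefore place the candidates so that squared displacement equals elapsed time, as on the Wiener spiral of Kolmogorov (1940). The identity is needed only between consecutive groups of candidates. Lattice points on a sphere achieve it in low dimension. The path between them must also be regular enough to create no further change-point.

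### 4.2 | Proof of Theorem 1(ii)

Replacing $\kappa$ by $\min\{\kappa,1-\alpha\}$ shrinks the class and leaves $e$ unchanged. We may thus assume that $\alpha+\kappa\le1$ and $e=\kappa+2\alpha>1$, so that $\alpha>0$. Suppose that an algorithm as in (ii) exists, and take an OV instance with parameters $N,q$. We may assume that $N$ is large and that $q\le N^{\varepsilon}$ for a small fixed $\varepsilon>0$. Otherwise exhaustive search takes $\mathrm{poly}(q)$ time.

*Isolation.* This step is in the spirit of Valiant and Vazirani (1986). Append $(1,0)$ to the left vectors and $(0,1)$ to the right vectors. A vector can then be disabled by changing its suffix to $(1,1)$.

For each $i\le\log_2N+1$, keep every left vector with probability $2^{-i}$ and disable the others. For each such sample and each $j\le\log_2N+1$, keep every right vector with probability $2^{-j}$. A set whose size lies in $[2^{i-1},2^i)$ retains exactly one element with probability at least $1/6$. Apply this first to the left vectors that have an orthogonal partner, and then to the partners of the survivor. If an orthogonal pair exists, then with probability at least $1/36$ one of the $O(\log^2N)$ samples has exactly one.

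*Encoding a sample.* Let $n_0=N^{2/e}$. Split each list into $\lfloor n_0^{\kappa/2}\rfloor$ groups of nearly equal size. The pairs of groups form $J$ instances, with $J\le n_0^\kappa$ and $J=\Theta(n_0^\kappa)$. Pad the groups with disabled vectors to size $m-1$, where $m=\Theta(n_0^\alpha)$ is a power of four.

Take $H=(q+\lceil\log N\rceil)^4$. For a large constant $C$, let $M$ be the least even integer above $CH^{4/\alpha}n_0^{(1-\kappa-\alpha)/2}$. Then
$$M/Q=O\big(H^{4/\alpha}n_0^{(1-e)/2}\big),$$
which tends to zero if $\varepsilon$ is small. The length in Proposition 3 satisfies
$$\max\{n_0,(H^8m)^{1/\alpha}\}\le n\le n_0\,\mathrm{poly}(q,\log N).$$
For large $N$, the penalty $\beta_{\rm BIC}$ satisfies $\beta\ge C_0d$ and $H\ge C_0d\beta$, so Proposition 3 applies. If the sample has at most one orthogonal pair, the margin exceeds $n^{-\alpha}$. Since $J\le n^\kappa$, the signal then belongs to $\mathcal C(\alpha,\kappa)$.

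*Decoding.* Run the algorithm on each signal, stopping it at its time bound, and test the $J$ pairs that it returns. Answer yes only if one of them is orthogonal. This never gives a false positive, and it finds an existing pair with constant probability. After a constant number of repetitions, OV is solved in time
$$\big(N^{2/e}+N^{2-2\delta/e}\big)\,\mathrm{poly}(q,\log N).$$
As $e>1$, this contradicts Assumption 1. □

## 5 | Conclusion

Under the OV hypothesis, margin and spacing determine the exponent of exact entropy segmentation, among algorithms that read the signal and are polynomial in the number of symbols. With the BIC penalty and segments of length at least $L$, margins down to $L^{-1/2}$ can be resolved in quasi-linear time. Polynomially smaller margins have a polynomial price, which no pruning rule or other technique can avoid.

The lower bound is a worst-case statement over $\mathcal C(\alpha,\kappa)$. It uses $O(q+\log N)$ symbols, so it says nothing about a fixed alphabet. The dimension reduction of Saha, Xu, and Ye (2026) may be useful for large fixed alphabets. The logarithmic factors of our algorithms have not been optimized, and we make no claim about their practical speed relative to DuST.

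## Appendix A

## Proofs of Propositions 1 and 2

### A.1 | Proof of Proposition 1

The cost $c(a,b)$ is a signed sum of $D+1$ terms $f(X_b-X_a)$. Here $X$ is either the sequence $X_t=t$ or the cumulative sum of one component. Each $X$ is non-decreasing and starts at $0$, and the final values $X_n$ add up to $2n$. We approximate each term within $\varepsilon=\eta/(D+1)$.

Put $\Lambda=\lceil10\log(12n/\varepsilon)\rceil$ and $\theta=\varepsilon/(2\Lambda^2)$. Let $P\ge0$ be the least integer with $2^P\theta>X_n$. Then $P\le\Lambda$. A cell of level $p$ is an interval $[i2^p\theta,(i+1)2^p\theta)$.

For $a<b$, let $u_p$ be the left end of the level-$p$ cell containing $X_a$, and let $v_p$ be the right end of the level-$p$ cell containing $X_b$. The difference $v_0-u_0$ exceeds $X_b-X_a$ by some $s\in(0,2\theta]$. By convexity,
$$s\log s\le f(x+s)-f(x)\le s\,(1+\log(x+s)).$$
Hence replacing $f(X_b-X_a)$ by $f(v_0-u_0)$ causes an error of at most $2\theta\Lambda\le\varepsilon/2$.

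Apply (4) to $G(u,v)=f(v-u)$. Since $u_P=0$ and $v_P=2^P\theta$, each of the first three terms depends on at most one of $a$ and $b$. The term $\Delta_{pp'}$ depends only on the level-$p$ cell of $X_a$ and the level-$p'$ cell of $X_b$. It equals
$$f(x+A+B)-f(x+A)-f(x+B)+f(x),$$
where $x=v_{p'}-u_p>0$, $A\in\{0,2^p\theta\}$ and $B\in\{0,2^{p'}\theta\}$. As $f''(x)=1/x$,
$$0\le\Delta_{pp'}\le2^{p+p'}\theta^2/x.$$
Keep only the pairs of cells with $0<x<2^{p+p'}\theta$. For any $(a,b)$, the discarded terms total at most $P^2\theta\le\varepsilon/2$.

For given $p,p'$, there are $2^{P-p}$ choices of $u_p$, and at most $2^p$ retained values of $v_{p'}$ for each. We therefore keep at most $P^22^P\le4\Lambda^4X_n/\varepsilon$ pairs, and we can list them directly. Since $X$ is monotone, each pair corresponds to a rectangle of indices, which binary search finds.

Over all $D+1$ sequences there are at most $8\Lambda^4n/\varepsilon$ rectangles. The one-variable terms can be accumulated in one pass, with $O(1)$ updates per non-zero entry of the signal. Lemma 2 completes the proof. □

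### A.2 | Proof of Proposition 2

*Cores.* For each power of two $\ell=2^P>L/8$, call $(i\ell,j\ell]\subset(0,n]$ a *core* if $3\le j-i\le7$. There are $O(n/\ell)$ cores at scale $\ell$, and $O(n/L)$ in total. A segment whose length lies in $[4\ell,8\ell)$ consists of a core and two flanks, each shorter than $\ell$. We build one table per core.

Fix a core, and let $C$ be the sum of its observations. Let $A_i$ be the sum of the $i$ observations just before it, and $B_j$ the sum of the $j$ observations just after it. On either side, a *cell* of level $p$ consists of the observations at distances $k2^p+1,\dots,(k+1)2^p$ from the core. We denote a cell by the sum $X$ of its observations, and put
$$\lambda_X=\frac{|X|}{|C|},\quad\hat X=X-\lambda_XC,\quad\chi(X)=\sum_x\frac{\hat X_x^2}{X_x+\lambda_XC_x},\quad w(X)=\sum_x\frac{\hat X_x^2}{X_x+C_x}.$$
Terms $0/0$ are zero. We write $\chi_x$ and $w_x$ for the summands. Within distance $\ell$ of the core, $\lambda_X\le1/3$ and $w_x\le\chi_x$.

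Let $i^*<\ell$ be the largest distance, inside the signal, such that all left cells within distance $i^*$ satisfy
$$\chi(X)\le40\beta.\tag{A1}$$
Define $j^*$ in the same way on the right. The table will approximate $G(i,j)=h(C+A_i+B_j)$ for $0\le i\le i^*$ and $0\le j\le j^*$. If $P=0$, it has a single entry, so we assume $P\ge1$.

*Step 1: the tables contain every relevant segment.* Take a segment of an $\eta$-exact segmentation, its core $C$, and a cell $X$ in one of its flanks. Cutting out $X$ and $C$ splits the segment into at most five pieces. By (2) and superadditivity,
$$h(X+C)-h(X)-h(C)\le4\beta+6\eta\le10\beta.$$
The left side is at least $\sum_xX_x\log(X_x/X'_x)$, where $X'=\lambda_X(X+C)/(1+\lambda_X)$. We have $|X'|=|X|$ and $X-X'=\hat X/(1+\lambda_X)$. Also $\max\{X_x,X_x'\}\le X_x+\lambda_XC_x$. The inequality
$$s\log(s/t)-s+t\ge\frac{(s-t)^2}{2\max\{s,t\}}$$
now gives $\chi(X)\le2(1+\lambda_X)^2\cdot10\beta<36\beta$. So (A1) holds throughout both flanks, and the segment lies in the table of its core.

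*Step 2: mixed differences.* Apply (4) with $u_p=2^p\lfloor i/2^p\rfloor$ and $v_p=2^p\lfloor j/2^p\rfloor$, so that $u_P=v_P=0$. The term $\Delta_{pp'}$ vanishes unless bit $p$ of $i$ and bit $p'$ of $j$ both equal one. In that case it is determined by the two cells $X=A_{u_p}-A_{u_{p+1}}$ and $Y=B_{v_{p'}}-B_{v_{p'+1}}$. The pairs $(i,j)$ that give these two cells form a rectangle. Moreover,
$$\Delta_{pp'}=-\int_0^1\!\!\int_0^1\mathcal Q_Z(X,Y)\,ds\,dt,\qquad\mathcal Q_Z(X,Y)=\sum_x\frac{X_xY_x}{Z_x}-\frac{|X||Y|}{|Z|},$$
where $Z=C+A_{u_{p+1}}+B_{v_{p'+1}}+sX+tY$.

Write $\|U\|_Z^2=\sum_xU_x^2/Z_x$. The form $\mathcal Q_Z$ is positive semidefinite, is bounded by $\|\cdot\|_Z^2$, and has $Z$ in its kernel. Extend the hat operation linearly. Since $X-\frac{|X|}{|Z|}Z=\hat X-\frac{|X|}{|Z|}\hat Z$,
$$\mathcal Q_Z(X,X)^{1/2}\le\|\hat X\|_Z+\lambda_X\|\hat Z\|_Z.$$
We can write $Z=C+\sum_ks_kX^{(k)}$, with at most $2P$ cells that satisfy (A1) and with $s_k\in(0,1]$. From $Z\ge s_k(C+X^{(k)})$ we get $\|\hat X^{(k)}\|_Z^2\le w(X^{(k)})/s_k$. Thus $\|\hat X\|_Z^2\le w(X)/s$ and $\|\hat Z\|_Z\le2P\sqrt{40\beta}$.

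Setting $\pi(X)=2w(X)+320\beta P^2\lambda_X$, we obtain $\mathcal Q_Z(X,X)\le\pi(X)/s$. Likewise $\mathcal Q_Z(Y,Y)\le\pi(Y)/t$. The Cauchy–Schwarz inequality and integration give
$$|\Delta_{pp'}|\le4\sqrt{\pi(X)\pi(Y)}.\tag{A2}$$

*Step 3: total weight.* We have $\chi_x\le\min\{40\beta,X_x+\lambda_XC_x\}$. Treating $C_x\ge1$ and $C_x<1$ separately gives
$$w_x\le40\beta\,\frac{X_x+\lambda_XC_x}{\max\{1,C_x\}}.\tag{A3}$$
If $X_x\ge3\lambda_XC_x$, then $\chi_x\ge X_x/3$. So in all cases $X_x\le3\lambda_XC_x+120\beta$. As $A_{i^*}$ is a sum of at most $P$ disjoint cells, its coordinate $x$ is at most $3C_x+120\beta P$.

Cells of one level are disjoint, and their values $\lambda_X$ sum to at most one. Summing (A3) over cells, symbols and levels shows that $\sum_X\pi(X)=O(D\beta^2P^3)$, where the sum runs over the left cells within distance $i^*$. The same bound holds on the right.

*Step 4: truncation.* Keep the rectangles with $4\sqrt{\pi(X)\pi(Y)}>\eta/P^2$. By (A2), the error is at most $\eta$. The number of rectangles kept is at most
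$$16P^4\eta^{-2}\sum_X\pi(X)\sum_Y\pi(Y)=O(D^2\beta^4P^{10}\eta^{-2}).$$
After sorting the cells by $\pi$, we can list these rectangles without examining the other pairs. Each weight takes $O(D)$ time from prefix sums. The cell statistics and the one-variable terms take $\tilde O(D\ell)$ time per core, hence $\tilde O(Dn)$ in total.

Apply Lemma 2 to these tables. To see that its output is $\eta$-exact, extend $\tilde c$ by the true cost outside the tables. A minimizer for the extension is $\eta$-exact, so by the hypothesis and Step 1 it uses only segments in the tables. The output therefore minimizes the extension too. □

## Appendix B

## Proof of Proposition 3

All implied constants are absolute. The notation $o(1)$ stands for a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters. Norms are Euclidean.

### B.1 | Vectors and Lattice Points

In each instance, replace a left vector $a$ by $(-2a,1,0)$ and a right vector $b$ by $(b,1,1)$. Their inner product is $1-2\langle a,b\rangle$. Add a default left vector $(0,0,-1)$ and a default right vector $(0,-1,0)$, both with index $0$. Give each side $\nu=4q+2$ private coordinates, filled with zeros and ones so that all squared norms equal $\nu$.

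The resulting vectors $a_i,b_j\in\mathbb Z^{9q+6}$, for $0\le i,j<m$, satisfy
$$\langle a_i,b_j\rangle\ \begin{cases}=1&\text{for an orthogonal pair},\\=0&\text{for }(i,j)=(0,0),\\\le-1&\text{otherwise.}\end{cases}\tag{B1}$$

Write $i=Qp+l$ with $0\le p,l<Q$, and let $l_0,\dots,l_{k-1}$ be the binary digits of $l$. Put $p^\circ=\lfloor\sqrt{2Q^2-p^2}\rfloor$. The integer $2Q^2-p^2-(p^\circ)^2$ lies in $[0,3Q]$. By Lagrange's theorem, it equals $\|\boldsymbol r_p\|^2$ for some $\boldsymbol r_p\in\mathbb Z^4$. Enumeration finds all the $\boldsymbol r_p$ in $O(Q^2)$ time. In $\mathbb Z^{2k+6}$, define
$$x_i=(p,\ l_0,\dots,l_{k-1},\ 1-l_0,\dots,1-l_{k-1},\ p^\circ,\ \boldsymbol r_p),$$
$$u=H^3(2Q,\ 1,2,\dots,2^{k-1},\ 0,\dots,0).$$
Then $\|x_i\|^2=2Q^2+k$ for every $i$. Also $\langle u,x_i\rangle=H^3\phi_i$, where $\phi_i=2Qp+l$ increases with $i$.

For $i'=Qp'+l'\ne i$, we have $|\phi_i-\phi_{i'}|\ge\max\{1,Q|p-p'|\}$. The map $p\mapsto p^\circ$ is 1-Lipschitz on the integers of $[0,Q]$. Hence
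$$\|x_i-x_{i'}\|^2\le2(p-p')^2+12Q\,\mathbf 1_{p\ne p'}+2k\le(14+2k)\,|\phi_i-\phi_{i'}|.\tag{B2}$$

### B.2 | The Ideal Path

Let $R=H^4Q$ and $W=\|u\|^2+2Q^2+k+\nu H^2$, so that $W\le9R^2/H^2$. For one instance, consider the piecewise linear path in $\mathbb R^d$ through the following *knots*.

| Knot | Point | Time |
|---|---|---|
| start | $(-R,\,-u,\,-u,\,0)$ | $0$ |
| $A_i$, $0\le i<m$ | $(R,\,x_i,\,-u,\,Ha_i)$ | $4R^2+W+2\langle u,x_i\rangle$ |
| $B_j$, $0\le j<m$ | $(-R,\,u,\,x_j,\,-Hb_j)$ | $8R^2+3W+2\langle u,x_j\rangle$ |
| end | $(R,\,u,\,u,\,0)$ | $12R^2+4W$ |

Expanding the squares gives the key identities. From the start to $A_i$, and from $B_j$ to the end, the squared displacement equals the elapsed time. From $A_i$ to $B_j$, it equals the elapsed time plus $2H^2\langle a_i,b_j\rangle$. Each of these elapsed times lies in $[4R^2,8R^2]$.

Concatenate the $J$ paths, negating every second one so that the endpoints match. Call the result $\xi$. Each row of the table gives a *cluster* of knots, and the end of one path is identified with the start of the next. The linear piece between two consecutive clusters is an *edge*. There are $3J$ edges.

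Now rescale. Set
$$\lambda=\lceil\sqrt{3\beta}\,\rceil,\quad\zeta(s)=\lambda M\,\xi(s/M^2),\quad\rho=\lambda MR,\quad E=4M^2R^2,\quad g=\frac{\lambda^2}2=\frac{2\rho^2}E.$$
Then $\beta=(\frac23+o(1))g$ and $d=o(g)$. The knots of $\zeta$ have even times and even coordinates. Write $\zeta=(\zeta_1,\zeta_\perp)$ and $\omega=3d/H$.

**Lemma B1.** The increment $\Delta\zeta$ over any time interval of length $r$ satisfies
$$|\Delta\zeta_1|\le2\rho\min\{1,r/E\},\qquad\|\Delta\zeta_\perp\|\le6\rho/H,\tag{B3}$$
$$\|\Delta\zeta_\perp\|^2\le\omega\lambda^2r,\qquad\|\Delta\zeta\|^2\le\lambda^2(r+2\nu H^2M^2).\tag{B4}$$

*Proof.* The first coordinate is constant on each cluster. It moves between $-\rho$ and $\rho$ along edges of duration at least $E$. At every knot, $\|\xi_\perp\|\le3R/H$. This proves (B3).

In each inequality of (B4), the left side minus the right side is convex in the two endpoints while each endpoint stays in one linear piece. It therefore suffices to check pairs of knots.

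For two knots of one cluster, (B2) gives $\|\Delta\xi\|^2\le6dH^2|\phi_i-\phi_{i'}|$, and the elapsed time for $\xi$ is $2H^3|\phi_i-\phi_{i'}|$. Both inequalities follow. For knots in different clusters, $r\ge E$, and the first inequality follows from (B3). The second follows from the key identities if the clusters are consecutive. Otherwise $r\ge2E$, and it follows from (B3). □

Since $\omega\lambda^2=o(1)$ and $\rho/E=o(1)$, and each linear piece lasts at least one time unit, all slopes of $\zeta$ are $o(1)$.

### B.3 | From the Path to a Word

We first give $\zeta_1$ a small peak at each knot. For a knot at time $s$ with $\zeta_1(s)=\epsilon\rho$, where $\epsilon=\pm1$, set $\tilde\zeta_1(s)=\epsilon\rho$ and $\tilde\zeta_1(s\pm8)=\epsilon(\rho-8)$. Interpolate linearly between these points, which is possible because knots are more than 16 apart. For $j\ge2$, let $\tilde\zeta_j=\zeta_j$. Each $\tilde\zeta_j$ is 1-Lipschitz.

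For an integer $s$, let
$$z_j(s)=2\big\lfloor(s+\tilde\zeta_j(s))/2\big\rfloor-s.$$
This is the largest integer that is at most $\tilde\zeta_j(s)$ and has the parity of $s$. Its increments are $\pm1$.

The alphabet is $\{1,\dots,d\}\times\{\pm1\}$. Round $s\ge1$ of the word consists of the $d$ letters $(j,z_j(s)-z_j(s-1))$. They are written with $j$ increasing when $s$ is odd, and with $j$ decreasing when $s$ is even. The length is
$$n=dJM^2(12R^2+4W)\in[3dJE,\,4dJE],$$
as stated, and the word is built in $O(n)$ time.

Let $s_j(t)$ be the number of letters of type $j$ among the first $t$ letters, so that $|s_j(t)-t/d|<1$. Put $z_j[t]=z_j(s_j(t))$. A position $t$ is *marked* if $t/d$ is the time of a knot.

**Lemma B2.** For all $j$ and $t$, we have $|z_j[t]-\zeta_j(t/d)|\le11$. If $t$ is marked, then $z[t]=\zeta(t/d)$. If $t$ is unmarked and $|\zeta_1(t/d)|\ge\rho/2$, then
$$|z_1[t]|\le|\zeta_1(t/d)|-\tfrac12.$$

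*Proof.* The first claim holds because $|\tilde\zeta_j-\zeta_j|\le8+o(1)$, rounding costs less than 2, and the slopes of $\zeta$ are $o(1)$. The second follows from parity.

For the third, let $s=s_1(t)$. The alternating order of the rounds makes $s$ even only when $t=ds$. So $s$ is not the time of a knot. If $s$ is within 8 of a knot, rounding is exact and $|z_1(s)|\le\rho-1$, while $|\zeta_1(t/d)|\ge\rho-o(1)$. Otherwise $\tilde\zeta_1(s)=(1-8/\rho)\zeta_1(s)+o(1)$, because this holds at both ends of the linear piece containing $s$. Then $|z_1(s)|\le|\zeta_1(t/d)|-4+2+o(1)$. □

### B.4 | Gains of Segments

Define the *gain* of a segment $(a,b]$ as $\Gamma=(b-a)\log D-c(a,b)$. Minimizing (1) amounts to maximizing the sum of $\Gamma-\beta$ over the segments. For a given segment, put
$$r=\frac{b-a}d,\qquad\Delta z=z[b]-z[a],\qquad\Delta\zeta=\zeta(b/d)-\zeta(a/d),\qquad\Phi=\frac{\|\Delta z\|^2}{2r}.$$

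**Lemma B3.** Every segment satisfies
$$\Gamma\le g\min\Big\{\frac{|\Delta\zeta_1|}{2\rho},\frac Er\Big\}+o(g).\tag{B5}$$
If $r\ge E/2$, then
$$\Gamma=\Phi+O(g^2/E).\tag{B6}$$

*Proof.* Let $n_j$ be the number of letters of type $j$ in the segment, so that $|n_j-r|<2$. The two symbols of type $j$ occur $(n_j\pm\Delta z_j)/2$ times. Therefore
$$\Gamma=\sum_jn_j\log\frac{n_j}r+\sum_jn_j\,\psi\Big(\frac{\Delta z_j}{n_j}\Big),\qquad\psi(x)=\frac{f(1+x)+f(1-x)}2,$$
where terms with $n_j=0$ vanish. On $[-1,1]$ we have $\psi(x)\le x^2$ and $\psi(x)=x^2/2+O(x^4)$. The first sum lies between $0$ and $\sum_j(n_j-r)^2/r\le4d/r$. Lemma B2 gives $\|\Delta z-\Delta\zeta\|\le22\sqrt d$.

If $r<4$, the two sums are at most $dr\log(6/r)$ and $dr$. So $\Gamma=O(d)=o(g)$.

If $4\le r<g^2$, Lemma B1 gives $\|\Delta\zeta\|^2/(2r)\le g(r/E+\omega)=o(1)$. Hence $\Gamma\le d+4\Phi=O(d)=o(g)$.

If $r\ge g^2$, Lemma B1 shows that $\Phi$ is at most the right side of (B5). In particular, $\Phi=O(g)$. Expanding $\psi$ gives
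$$\Gamma=\Phi+O\big((d+\Phi+\Phi^2)/r\big)=\Phi+O(g^2/r).$$
This proves (B5). It also proves (B6), since $E/2\ge g^2$. □

Call a segment *regular* if it joins marked positions of consecutive clusters. Put
$$\eta=R^{-2}=\frac1{H^8m},\qquad\mu=\frac1{MR}.$$
A regular segment has $E\le r\le2E$ and $\Delta z=\Delta\zeta$. The key identities and (B6) give
$$\Gamma=\begin{cases}g+\theta_{ij}\,gH^2\eta\,\langle a_i,b_j\rangle+O(g^2\eta)&\text{from }A_i\text{ to }B_j,\\g+O(g^2\eta)&\text{for the other regular segments,}\end{cases}\tag{B7}$$
where $\theta_{ij}=E/(2r)\in[\frac14,\frac12]$.

**Lemma B4.** Every irregular segment has $\Gamma\le g-2\mu$.

*Proof.* By (B5), we may assume that $|\Delta\zeta_1|\ge3\rho/2$ and $r<2E$. By (B3), $r\ge3E/4$. The values of $\zeta_1$ at the two endpoints have opposite signs and absolute values at least $\rho/2$. If both endpoints were marked, then $r<2E$ would make the segment regular. So at least one is unmarked, and Lemma B2 gives $|\Delta z_1|\le|\Delta\zeta_1|-\frac12$. It follows that
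$$(\Delta z_1)^2\le(\Delta\zeta_1)^2-\tfrac32\rho+\tfrac14.$$
By (B3) and Lemma B2,
$$\|\Delta z_\perp\|^2\le\|\Delta\zeta_\perp\|^2+O(\sqrt d\,\rho/H+d)=\|\Delta\zeta_\perp\|^2+o(\rho).$$
Since $M\le2Q$, the extra term in (B4) satisfies $2\lambda^2\nu H^2M^2\le4\lambda d\rho/H^2=o(\rho)$. Hence $\|\Delta z\|^2\le\lambda^2r-\rho$. By (B6) and $g^2=o(\rho)$,
$$\Gamma\le g-(1-o(1))\frac{\rho}{4E}=g-(1-o(1))\frac{\lambda\mu}{16}\le g-2\mu.\qquad□$$

### B.5 | The $\eta$-Exact Segmentations

Perturb every gain by at most $\eta$. Call the perturbed gain minus $\beta$ the *value* of a segment, and let $\mathcal T$ maximize the total value.

By (B7), the perturbed gain of a regular segment is within $\sigma=O(gdH^2\eta)$ of $g$. Since $M\le2Q$, we have $\sigma/\mu=O(gd/H^2)=o(1)$, and likewise $\eta=o(\mu)$. Put $v=g-\beta-\sigma>0$. Every regular segment has value in $[v,v+2\sigma]$.

The function $\zeta_1$ vanishes only at the midpoints of the edges. Consider an irregular segment $(a,b]$, and let $\iota$ be the number of these midpoints in $(a/d,b/d]$. We claim that
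$$\text{its value is at most }\iota v-\mu/2.\tag{B8}$$
If $\iota\ge1$, this follows from Lemma B4. If $\iota=0$, then $|\Delta\zeta_1|\le\rho$, and (B5) bounds the value by $g/2-\beta+o(g)=-(\frac16-o(1))g$.

Suppose that $\mathcal T$ contains a maximal run of consecutive irregular segments. Each end of the run is an end of the signal or of a regular segment, so it is marked.

- If the two ends are $\iota\ge1$ clusters apart, the run has value at most $\iota v-\mu/2$ by (B8). Replacing it by $\iota$ regular segments increases the total.
- If the two ends lie in the same cluster, that cluster is not a single point, so a regular segment follows the run. Merging the run into this segment gives another regular segment. The total increases by at least $\mu/2-2\sigma>0$.

Both cases contradict optimality. So all segments of $\mathcal T$ are regular. There are $3J$ of them, and each has length at least $dE\ge n/(4J)$.

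The segmentation thus passes through the start and the end of every instance, and it selects a pair $(i,j)$ in each instance independently. By (B7), the three segments of that instance have total value
$$3(g-\beta)+gH^2\eta\,\big(\theta_{ij}\langle a_i,b_j\rangle+o(1)\big).$$
By (B1), the selected pair is orthogonal if an orthogonal pair exists, and it is $(0,0)$ otherwise.

When each instance has at most one orthogonal pair, $\mathcal T$ is therefore the same for every perturbation. It equals $\mathcal T^\star$, and Lemma 1 gives $\gamma>\eta=1/(H^8m)$. This proves the three assertions. □
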